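# Secant Methods of q-Order Greater than One for Constrained Optimization with an Indefinite Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study DFP and BFGS methods for equality constrained problems. At the solution, the constraint gradients are assumed independent and the Hessian of the Lagrangian positive definite only on the tangent space, of dimension $d$. By adding a small tangential perturbation to the usual step, we obtain two algorithms that keep their matrices positive definite and evaluate the problem at one point per iteration. Suppose the starting point is close to the solution and the initial matrix is accurate on the tangent space. Then both algorithms converge 1-step q-superlinearly on every twice continuously differentiable problem. If the second derivatives are Hölder continuous of order $p$, a suitable choice of one parameter gives both a q-order greater than one. The second algorithm reaches the q-order $\min\{4/3,\sigma_d\}$, where $\sigma_d>1$ solves $\sigma^d(\sigma-1)=p$. For $d\ge2$, no deterministic first-derivative method using one point per iteration can guarantee an r-order above $\sigma_{d-1}$.

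**Key words:** Constrained optimization, quasi-Newton methods, q-order of convergence, lower bounds.

## 1. INTRODUCTION

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0, \tag{1.1}$$

with $f:R^n\to R$, $g:R^n\to R^m$ and $d=n-m\ge1$. Let $l(x,\lambda)=f(x)+g(x)^t\lambda$, let $x_*$ be a solution with multiplier $\lambda_*$, and put $A_*=\nabla_x^2l(x_*,\lambda_*)$. Denote by $N(x)$ the null space of $\nabla g(x)^t$ and by $P(x)$ the orthogonal projector onto it. Subscripts $k$ and $*$ indicate evaluation at $x_k$ and $x_*$. We always assume A1 and A2 below, and A3 only where we say so.

**A1.** $f$ and $g$ are twice continuously differentiable near $x_*$.

**A2.** $\nabla g_*$ has rank $m$, and $A_*$ is positive definite on $N_*$.

**A3.** The second derivatives of $f$ and $g$ are Hölder continuous of order $p\in(0,1]$ near $x_*$.

Given a positive definite matrix $B$, successive quadratic programming (SQP) computes a step $h$ and a multiplier $\lambda_+$ from

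$$Bh+\nabla_xl(x,\lambda_+)=0,\qquad g(x)+\nabla g(x)^th=0. \tag{1.2}$$

Since $A_*$ may be indefinite, the DFP and BFGS updates along $h$ can destroy the positive definiteness of $B$.

Fontecilla [7] observed that these updates remain well behaved along tangential steps. Under A1–A3, with the initial matrix near a positive definite augmented Hessian, he obtained 2-step q-superlinear convergence using a second gradient in each iteration [7, Theorem 4.4]. With a second constraint value as well, he obtained 1-step q-superlinear convergence of an auxiliary sequence [7, Theorem 5.2].

Several other remedies are known. Powell [15] damps the update and proves an r-superlinear rate, assuming convergence and bounds on the matrices. The reduced Hessian DFP/BFGS methods of Coleman and Conn [5] and Nocedal and Overton [12] converge 2-step q-superlinearly. Biegler, Nocedal and Schmid [2] reach a 1-step rate with occasional extra gradients. Tapia [18] reaches it without extra gradients if a penalty parameter exceeds an unknown threshold; see [4] for an adaptive choice of that parameter.

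All these results assume more smoothness than A1, and none gives a q-order above one. Similar limitations occur without constraints. The classical theory [3] assumes a Hölder condition, which An [1] relaxes to a square-Dini condition for a BFGS-accelerated method. Liu, Li and Wen [10] show that BFGS with exact line searches can have q-order one on a smooth, strongly convex function. On the other hand, r-orders above one are known when successive steps are *assumed* uniformly independent [13, Section 11.3], [17]. Doubly exponential convergence has also been obtained with specially chosen curvature pairs [19].

Our approach is to aim deliberately beside the solution. We add to $h$ a short tangential vector $v$. If $v$ dominates the error of the SQP step, then the next step is almost $-v$. That step is therefore almost tangential, and its direction is ours to choose. Whether this has happened can be observed, so the length of $v$ can be adapted to the unknown smoothness of the problem.

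Under local starting conditions no stronger than those of [7], and with no extra evaluations or penalty parameter, we prove the following.

* Assumptions A1 and A2 alone give 1-step q-superlinear convergence (Theorem 4.1).
* Under A3, one ordinary DFP or BFGS update per iteration gives a q-order above one (Theorem 4.2). This is possible without knowing $p$ (Corollary 4.4).
* Under A3, reusing $d$ secant pairs gives the q-order $\min\{4/3,\sigma_d\}$ (Theorem 4.3). Here $\sigma_d>1$ is the root of $\sigma^d(\sigma-1)=p$, and the minimum is $\sigma_d$ whenever $d\ge4$.

For $p=1$, $\sigma_d$ is the classical r-order of the sequential secant method in $d$ variables under the independence assumption. We obtain it as a q-order, without that assumption.

Several ingredients are borrowed. Independence of the secant directions was enforced by special steps in Powell [14] and by auxiliary points in Gragg and Stewart [8]. Our perturbation resembles the probing signals of adaptive control. Updates along insufficiently tangential steps are skipped in [12], and the conjugation of secant pairs follows ideas of Davidon [6] and Schnabel [16].

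Section 2 treats the updates and Section 3 presents the algorithms. Section 4 contains the convergence theorems, and Section 5 shows that the order $\sigma_d$ is close to the best possible.

### Definitions and General Results

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm. Positive definite matrices are understood to be symmetric. Put

$$\omega(r)=r+\max_{|x-x_*|\le r}|\nabla_x^2l(x,\lambda_*)-A_*|,\qquad \delta(B)=|(B-A_*)P_*|.$$

Then $\omega(r)\to0$ as $r\to0$, and $\omega(r)=O(r^p)$ under A3.

Fix $K\ge1$, which will bound the initial matrix and its inverse. In Sections 1–4, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on the problem and on $K$. They may change from line to line. A hypothesis of the form "$\,\cdots\le c\,$" means that $c$ is sufficiently small.

A sequence converging to $x_*$ has *exact q-order* $\sigma$ if $|x_{k+1}-x_*|/|x_k-x_*|^\sigma$ stays between two positive numbers, which may depend on the sequence.

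With $r=y-Bs$ and $z=y/(y^ts)-Bs/(s^tBs)$, the two updates are

$$B_+^{DFP}=B+\frac{ry^t+yr^t}{y^ts}-\frac{(r^ts)\,yy^t}{(y^ts)^2}, \tag{1.3}$$

$$B_+^{BFGS}=B+\frac{yy^t}{y^ts}-\frac{Bss^tB}{s^tBs}=B_+^{DFP}-(s^tBs)zz^t. \tag{1.4}$$

Both preserve positive definiteness when $y^ts>0$, and neither changes when $s$ and $y$ are scaled by a common factor. The word "update" refers to either one.

**Lemma 1.1:** Let $B$ be positive definite, $\xi=x-x_*$, $e=|\xi|$, and $\delta(B)+(1+|B|)e\le c$. Then the solution of (1.2) satisfies

$$|\xi+h|\le C\big(|P_*(B-A_*)\xi|+\omega(e)e+|B|e^2\big),\qquad |\lambda_+-\lambda_*|\le C(1+|B|)e.$$

**Proof:** Put $\zeta=\xi+h$ and $P=P(x)=P_*+O(e)$. Since $\nabla g(x)^t\zeta=\nabla g(x)^t\xi-g(x)=O(e^2)$, we have $\zeta-P\zeta=O(e^2)$. Projecting the first equation of (1.2) gives $PBh=-PA_*\xi+O(\omega(e)e)$. Hence

$$PBP\zeta=P_*(B-A_*)\xi+O(\omega(e)e+|B|e^2).$$

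Moreover $PBP=PA_*P+O(\delta(B)+(1+|B|)e)$, so $B$ is uniformly positive definite on $N(x)$. This proves the first bound.

By symmetry $|P_*(B-A_*)|=\delta(B)$, so $|h|\le Ce$. The second bound now follows from $\nabla g(x)(\lambda_+-\lambda_*)=-Bh-\nabla_xl(x,\lambda_*)$. Q.E.D.

## 2. PROPERTIES OF THE SECANT UPDATES

Call a pair $(s,y)$ with $s\ne0$ *$\epsilon$-accurate for $B$* if

$$|y-A_*s|+(1+|B|)\,|s-P_*s|\le\epsilon|s|.$$

**Lemma 2.1:** Let $B$ be positive definite, let $(s,y)$ be $\epsilon$-accurate for $B$, and let $\delta(B)+\epsilon\le c$. Then $y^ts>0$ and $|B_+-B|\le C(\delta(B)+\epsilon)$. Furthermore,

$$B_+-A_*=Q^t(B-A_*)Q+O(\delta(B)^2+\epsilon),\qquad Q=I-\frac{ww^tA_*}{w^tA_*w},\quad w=P_*s.$$

**Proof:** Take $|s|=1$ and put $E=B-A_*$. Then

$$(s,y,r)=(w,A_*w,-Ew)+O(\epsilon).$$

Thus $|r|\le C(\delta(B)+\epsilon)$. By A2, both $y^ts$ and $s^tBs=y^ts-r^ts$ lie between positive constants.

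The correction in (1.3) is therefore $O(|r|)$, and it is a Lipschitz function of $(s,y,r)$ in this range. Its value at $(w,A_*w,-Ew)$ is $Q^tEQ-E$. This settles DFP. For BFGS use (1.4), noting that $Bs=y-r$ implies $|z|\le C|r|$. Q.E.D.

Let $a>0$ be the minimum of $w^tA_*w$ over unit vectors $w\in N_*$. For nonzero vectors $s^1,\dots,s^j$ with $j\le d$, let $G$ be the matrix with entries $(s^i)^tA_*s^l/(|s^i||s^l|)$. We call the family

* *$\nu$-tangential* if $|s^i-P_*s^i|\le\nu|s^i|$ for all $i$;
* *$\beta$-conjugate* if the off-diagonal entries of $G$ have modulus at most $\beta$;
* *regular* if all eigenvalues of $G$ are at least $a/2$.

For small $\beta$ and $\nu$, the first two properties imply the third.

Suppose $d$ unit vectors are regular and $\nu$-tangential with $\nu$ small. The $A_*$-Gram matrix of their projections $P_*s^i$ then has eigenvalues at least $a/4$. So every unit vector of $N_*$ is a combination of these projections with bounded coefficients. For every matrix $X$ it follows that

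$$|XP_*|\le C\max_i|XP_*s^i|. \tag{2.1}$$

**Lemma 2.2:** Let $B^0$ be positive definite, $\delta=\delta(B^0)$, and $\delta+\epsilon\le c$. Apply $j\le d$ successive updates to $B^0$, using pairs $(s^i,y^i)$ that are $\epsilon$-accurate for $B^0$. The result $B^j$ is well defined and positive definite, and $\delta(B^j)\le C(\delta+\epsilon)$. If $j=d$ and the $s^i$ are $\beta$-conjugate with $\beta\le c$, then

$$\delta(B^d)\le C\big((\beta+\delta)\delta+\epsilon\big).$$

**Proof:** As long as $|B^i-B^0|\le1$, the pairs are $2\epsilon$-accurate for $B^i$. At most $d$ applications of Lemma 2.1 therefore give $|B^j-B^0|\le C(\delta+\epsilon)$ and the first assertions. For $j=d$ they also give

$$B^d-A_*=Q^t(B^0-A_*)Q+O(\delta^2+\epsilon),\qquad Q=Q_1\cdots Q_d .$$

Take $|s^i|=1$ and $w^i=P_*s^i$. Each $Q_l$ is bounded and maps $N_*$ into itself. Also $Q_iw^i=0$, and $Q_lw^i=w^i+O(\beta+\epsilon)$ for $l\ne i$. Hence $Qw^i=O(\beta+\epsilon)$, and (2.1) yields $|QP_*|\le C(\beta+\epsilon)$. Since $QP_*=P_*QP_*$, we obtain $|Q^t(B^0-A_*)QP_*|\le C\delta(\beta+\epsilon)$. Q.E.D.

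The dependence on $\delta$ disappears if the pairs are first made conjugate. For $i=1,\dots,j$ define

$$(\hat s^i,\hat y^i)=(s^i,y^i)-\sum_{l<i}\frac{(\hat y^l)^ts^i}{(\hat y^l)^t\hat s^l}\,(\hat s^l,\hat y^l). \tag{2.2}$$

The *conjugated update* $\hat B$ of $B$ is obtained by updating $B$ successively with these $j$ pairs.

**Lemma 2.3:** Let $B$ be positive definite with $|B|,|B^{-1}|\le K$. Let $s^1,\dots,s^j$ be regular and $\nu$-tangential, let $|y^i-A_*s^i|\le\eta|s^i|$, and let $\eta+\nu\le c$. Then $\hat B$ is well defined and positive definite, and $|\hat B|,|\hat B^{-1}|\le K_1$ for a constant $K_1\ge K$. Moreover:

(a) If $\delta(B)\le c$, then $\delta(\hat B)\le C(\delta(B)+\eta+\nu)$.

(b) If $j=d$, then $\delta(\hat B)\le C(\eta+\nu)$ and $|P_*(\hat B-A_*)P_*|\le C(\eta+\nu^2)$.

**Proof:** Rescaling a pair does not change $\hat B$, so take $|s^i|=1$.

Suppose first that $y^i=A_*s^i$ for all $i$. By regularity, $A_*$ defines an inner product on the span of the $s^i$, and (2.2) is the Gram–Schmidt process for it. All denominators are positive and the result is positive definite.

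Suppose the matrix $B'$ preceding the $i$-th update satisfies $B'\hat s^l=A_*\hat s^l$ for $l<i$. Then $(\hat y^i)^t\hat s^l=(\hat s^i)^tB'\hat s^l=0$, so the $i$-th update preserves these equations and adds the one for $l=i$. Hence $\hat Bs^i=A_*s^i$ for all $i$.

Such exact data form a compact set. The construction is rational, with denominators that do not vanish there, so it is Lipschitz on a fixed neighborhood of that set. For small $\eta$ this gives positive definiteness, the bound $K_1$, and

$$|Es^i|\le C\eta,\qquad E=\hat B-A_*. \tag{2.3}$$

It also shows that the coefficients in (2.2) are bounded and that $|\hat s^i|\ge c$. The conjugated pairs are thus $C(\eta+\nu)$-accurate for $B$, and Lemma 2.2 gives (a).

For (b), write $EP_*s^i=Es^i-E(s^i-P_*s^i)$. By (2.1) and (2.3), $\delta(\hat B)\le C(\eta+\nu)$. Multiplying the same identity by $P_*$ gives $|P_*EP_*s^i|\le C\eta+\delta(\hat B)\nu$. Now apply (2.1) again. Q.E.D.

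## 3. PROPOSED ALGORITHMS

Both algorithms have the following form.

**Perturbed SQP iteration.** Choose $x_0$, a positive definite $B_0$, and $\theta\in(0,1/3]$. For $k=0,1,2,\dots$

1. Solve (1.2) with $x=x_k$ and $B=B_k$ to get $h_k$ and $\lambda_{k+1}$. Stop if $h_k=0$.

2. If $k=0$, put $\tau_0=|h_0|^\theta$. An index $k\ge1$ is a *success* if
$$|h_k+v_{k-1}|\le\alpha_{k-1}|v_{k-1}|, \tag{3.1}$$
and a *failure* otherwise. Put
$$\tau_k=\tau_{k-1}\big(|h_k|/|h_{k-1}|\big)^\theta\ \text{ at a success},\qquad \tau_k=2\tau_{k-1}\ \text{ at a failure}.$$

3. Choose a unit vector $u_k\in N_k$ with $u_k^tB_kh_i=0$ for the $d-1$ most recent successes $i\le k$, or for all of them if there are fewer.

4. Put $v_k=\tau_k|h_k|u_k$, $\ s_k=h_k+v_k$, and $x_{k+1}=x_k+s_k$.

5. Put $y_k=\nabla_xl(x_{k+1},\lambda_{k+1})-\nabla_xl(x_k,\lambda_{k+1})$. At a success, compute $B_{k+1}$ as specified below. Otherwise put $B_{k+1}=B_k$.

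**Algorithm S (single update).** Take $\alpha_k=\tau_k$. At a success, $B_{k+1}$ is the update of $B_k$ with $(s_k,y_k)$.

**Algorithm M (multiple updates).** Take $\alpha_k=\max_{i\le k}\tau_i$. At a success, $B_{k+1}$ is the conjugated update of $B_0$ with the pairs of the $d$ most recent successes, or with all of them if there are fewer.

The vector $u_k$ exists because $\dim N_k=d$. The step is taken whether or not $k$ is a success, and $\nabla f$, $g$, $\nabla g$ are evaluated only at the iterates.

If $x_k=x_*$ the iteration stops, so we consider only indices with $x_k\ne x_*$. Write

$$\xi_k=x_k-x_*,\quad e_k=|\xi_k|,\quad \delta_k=\delta(B_k),\quad \epsilon_k=\omega(e_k)+e_k^{4/9},$$

$$\mu_k=|\xi_k+h_k|/e_k,\qquad \gamma_k=\tau_k/|h_k|^\theta .$$

Thus $\mu_k$ is the relative error of the unperturbed step.

**Lemma 3.1:** Let $\bar\tau\le c$, $\tau_0\le\bar\tau$ and $\epsilon_0\le\bar\tau^5$. Suppose that

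$$B_i\text{ is positive definite},\qquad \delta_i\le\bar\tau^3,\qquad |B_i|\le K_1+i\qquad(0\le i\le k). \tag{3.2}$$

Then the following hold for $i\le k$.

(a) We have $\mu_i\le C(\delta_i+\epsilon_i)$, $\ \tau_i\le\alpha_i\le\bar\tau$, and $e_{i+1}\le(2\tau_i+\mu_i)e_i\le3\bar\tau e_i$. Both $|h_i|$ and $|s_i|$ lie in $[e_i/2,2e_i]$.

(b) For $i\ge1$,
$$|h_i+v_{i-1}|\le(\mu_i+2\mu_{i-1}/\tau_{i-1})\,|v_{i-1}|.$$
At a failure, $\tau_{i-1}^2<\mu_i+2\mu_{i-1}$ and $\gamma_i\ge2\gamma_{i-1}$.

(c) At a success, $\gamma_i=\gamma_{i-1}$ and $\frac12\tau_{i-1}^{1+\theta}\le\tau_i\le2^{-\theta}\tau_{i-1}$. Moreover,
$$|\xi_i-P_*\xi_i|+|s_i-P_*s_i|\le Ce_i^{3/2},\qquad |y_i-A_*s_i|\le C(\omega(e_i)+|B_i|e_i)|s_i| .$$

(d) If $i<j\le k$ are successes with at most $d-2$ successes between them, then
$$|s_j^tA_*s_i|\le C(\alpha_{j-1}+\tau_i+\delta_{j-1}+\epsilon_{j-1})\,|s_j||s_i| .$$

**Proof:** We prove (a), (b) and the first sentence of (c) by induction on $i$. The earlier steps give $e_i\le2^{-i}e_0$, so (3.2) implies

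$$(1+|B_i|)e_i^{1/2}\le Ce_i^{4/9}\le C\epsilon_i. \tag{3.3}$$

Lemma 1.1 yields $\mu_i\le C(\delta_i+\epsilon_i)\le\bar\tau^2/12$. In particular $|h_i|$ lies between $(1-\mu_i)e_i$ and $(1+\mu_i)e_i$, and $|h_i|\le|h_{i-1}|/2$ if $i\ge1$.

For $i\ge1$ we have $\xi_i=v_{i-1}+(\xi_{i-1}+h_{i-1})$. Therefore

$$|h_i+v_{i-1}|\le\mu_ie_i+\mu_{i-1}e_{i-1}\le\mu_i|v_{i-1}|+(1+\mu_i)\mu_{i-1}e_{i-1}.$$

Since $(1+\mu_i)e_{i-1}\le2|h_{i-1}|=2|v_{i-1}|/\tau_{i-1}$, the first inequality of (b) follows.

At a failure, this inequality and $\alpha_{i-1}\ge\tau_{i-1}$ give $\tau_{i-1}^2<\mu_i+2\mu_{i-1}\le\bar\tau^2/4$. Hence $\tau_i\le\bar\tau$. Also $\gamma_i\ge2\gamma_{i-1}$, because $|h_i|\le|h_{i-1}|$.

At a success we have $\tau_{i-1}/2\le|h_i|/|h_{i-1}|\le1/2$, which gives the first sentence of (c). In either case $\tau_i\le\bar\tau$. The rest of (a) follows from $e_{i+1}\le\tau_i|h_i|+\mu_ie_i$.

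We turn to the remainder of (c). Since $v_i\in N_i$, we have $\nabla g_i^t\xi_{i+1}=\nabla g_i^t\xi_i-g_i=O(e_i^2)$. Thus

$$|\xi_{i+1}-P_*\xi_{i+1}|\le Ce_i^2\qquad(0\le i\le k). \tag{3.4}$$

The $\gamma_i$ are nondecreasing and $\gamma_0=1$, so $\tau_i\ge|h_i|^{1/3}$. At a success it follows that $|h_i|\ge\frac12|h_{i-1}|^{4/3}$, whence $e_{i-1}^2\le Ce_i^{3/2}$. Applying (3.4) at $i-1$ and at $i$ bounds the normal components of $\xi_i$ and of $s_i=\xi_{i+1}-\xi_i$ as claimed. The bound on $y_i$ follows by integrating $\nabla_x^2l(\cdot,\lambda_{i+1})$ along $s_i$ and using the multiplier estimate of Lemma 1.1.

For (d), Step 3 gives $u_{j-1}^tB_{j-1}h_i=0$. Since $u_{j-1}\in N_{j-1}$, (3.3) gives $|(B_{j-1}-A_*)u_{j-1}|\le C(\delta_{j-1}+\epsilon_{j-1})$. Consequently

$$|u_{j-1}^tA_*h_i|\le C(\delta_{j-1}+\epsilon_{j-1})|h_i|.$$

It remains to use $|s_i-h_i|=\tau_i|h_i|$ and

$$|s_j+v_{j-1}|\le\alpha_{j-1}|v_{j-1}|+\tau_j|h_j|\le3\alpha_{j-1}|v_{j-1}|.$$

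Q.E.D.

## 4. CONVERGENCE PROPERTIES

**Theorem 4.1:** Assume A1 and A2. Given $K\ge1$, $\theta\in(0,1/3]$ and $r\in(0,1)$, there are $\bar e,\bar\delta>0$ with the following property. If $B_0$ is positive definite and

$$|x_0-x_*|\le\bar e,\qquad |(B_0-A_*)P_*|\le\bar\delta,\qquad |B_0|,|B_0^{-1}|\le K, \tag{4.1}$$

then Algorithms S and M are well defined, every $B_k$ is positive definite, and $e_{k+1}\le re_k$. Either the iteration stops at $x_*$, or

$$\frac{|x_{k+1}-x_*|}{|x_k-x_*|}\to0\qquad\text{and}\qquad (B_k-A_*)P_*\to0 .$$

**Proof:** Choose $\bar\tau\le r/3$ sufficiently small and put $\bar\delta=\bar\tau^4$. Then choose $\bar e$ so small that $\epsilon_0\le\bar\tau^5$ and $\tau_0\le\bar\tau$, which is possible by Lemma 1.1. Let $k_1<k_2<\cdots$ be the successes.

We first prove (3.2) for all $k$ by induction. Only a successful $k$ needs attention.

For Algorithm S, divide the successes into consecutive groups of $d$. Add to the induction the claim that $\delta(B)\le\bar\tau^4$ at the start of each group. Let $k$ lie in the group beginning at $k_j$. By Lemma 3.1(c) and (3.3), the pairs of this group up to $k$ are $C\epsilon_{k_j}$-accurate for $B_{k_j}$. Lemma 2.2 shows that $B_{k+1}$ is positive definite and $\delta_{k+1}\le C\bar\tau^4\le\bar\tau^3$. Lemma 2.1 gives $|B_{k+1}|\le|B_k|+1$.

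If $k$ ends its group, the steps of the group are $C\bar\tau$-conjugate by Lemma 3.1(d). Lemma 2.2 then gives $\delta_{k+1}\le C\bar\tau^5\le\bar\tau^4$, as required.

For Algorithm M, add to the induction the bound $|B_i|\le K_1$. The steps defining $B_{k+1}$ are regular by Lemma 3.1(c) and (d). If $k_j$ is the oldest of their indices, Lemma 2.3 applies with

$$\eta=C\omega(e_{k_j}),\qquad \nu=Ce_{k_j}^{1/2}. \tag{4.2}$$

Thus $B_{k+1}$ is positive definite, $|B_{k+1}|\le K_1$, and $\delta_{k+1}\le C\bar\tau^4\le\bar\tau^3$.

Lemma 3.1 now holds throughout the run, so $e_{k+1}\le re_k$, and the iteration can stop only at $x_*$. Suppose it does not stop. There are infinitely many successes, since otherwise $\tau_k$ would double indefinitely.

For Algorithm M, Lemma 2.3(b) and (4.2) give $\delta_k\to0$. For Algorithm S, put

$$D_j=\delta_{k_j},\qquad \hat\tau_j=\max\{\tau_k:k_j\le k\le k_{j+d}\}.$$

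Lemma 2.2, applied from $k_j$ onward, gives

$$\delta_k\le C(D_j+\epsilon_{k_j})\qquad(k_j\le k\le k_{j+d}). \tag{4.3}$$

By Lemma 3.1(d), the steps at $k_j,\dots,k_{j+d-1}$ are then $C(\hat\tau_j+D_j+\epsilon_{k_j})$-conjugate. Hence

$$D_{j+d}\le C\big((\hat\tau_j+D_j)D_j+\epsilon_{k_j}\big). \tag{4.4}$$

In particular $D_{j+d}\le D_j/2+C\epsilon_{k_j}$, and again $\delta_k\to0$.

For both algorithms it follows that $\mu_k\to0$. If there are finitely many failures, $\tau_k\to0$ by Lemma 3.1(c). Otherwise $\tau_k\to0$ along the failures by Lemma 3.1(b), and $\tau_k$ decreases between them. In both cases Lemma 3.1(a) gives $e_{k+1}/e_k\to0$. Q.E.D.

An augmented Hessian agrees with $A_*$ on $N_*$, so (4.1) is no stronger than the starting condition in [7].

A suitable $B_0$ can also be computed from $d$ gradient differences, taken once. Use the least squares multiplier at $x_0$ and $d$ orthogonal steps in $N_0$ of length $|P_0\nabla f_0|+|g_0|$. By Lemma 2.3, the conjugated update $B_0$ of $I$ is bounded, has a bounded inverse, and satisfies $\delta(B_0)\le C\omega(Ce_0)$. So (4.1) holds, with a fixed $K$, for $x_0$ near $x_*$.

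In the rest of this section we consider runs that satisfy (4.1) and do not stop. If such a run has finitely many failures, then $\gamma_k$ is eventually a constant $\gamma$. For large $k$, (3.1) then gives

$$\tfrac12\gamma|h_k|^{1+\theta}\le|h_{k+1}|\le2\gamma|h_k|^{1+\theta}.$$

To prove that the exact q-order is $1+\theta$, it therefore suffices to exclude infinitely many failures.

Put $T_j=\tau_{k_j}$ and $\kappa=(1+\theta)^d$. Failures increase $\tau_k$, so Lemma 3.1(c) implies

$$\tau_k\ge cT_j^{\kappa}\qquad(k_j\le k\le k_{j+d}). \tag{4.5}$$

**Theorem 4.2:** Assume A1–A3 and (4.1), and let $\theta\le\min\{p/4,\,1/(4d+5)\}$. A nonterminating run of Algorithm S skips only finitely many updates and has exact q-order $1+\theta$.

**Proof:** We have $\kappa<\exp(1/4)<1.3$ and $4\theta\le\min\{p,4/9\}$. Since $\gamma_k\ge1$,

$$\epsilon_{k_j}\le Ce_{k_j}^{4\theta}\le CT_j^4 .$$

Put $S_j=D_j^{1/3}$ and $R_j=\max\{S_j,T_j\}$, so that $R_j\to0$. By (4.3),

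$$\mu_k\le CR_j^3\qquad(k_j\le k\le k_{j+d}). \tag{4.6}$$

A failure in this range produces $\tau_k\le CR_j^{3/2}$ by Lemma 3.1(b), while a success decreases $\tau_k$. Thus $\hat\tau_j\le CR_j$, and (4.4) gives $D_{j+d}\le CR_j^4$. Together with (4.5), this shows that for all large $j$

$$S_{j+d}\le R_j^{1.32},\qquad T_{j+d}\ge T_j^{1.3}. \tag{4.7}$$

Fix a large $j$. If $S_{j+id}>T_{j+id}$ held for every $i\ge0$, then (4.7) would give $T_j^{(1.3)^i}\le S_j^{(1.32)^i}$ for every $i$. This is impossible, since $T_j>0$ and $S_j<1$. So $S_{j'}\le T_{j'}$ for some $j'\ge j$, and by (4.7) the same holds at $j'+d,\ j'+2d,\dots$.

For $j$ in this progression and $k_j\le k\le k_{j+d}$, (4.5) and (4.6) give

$$\mu_k\le CT_j^3,\qquad \tau_k^2\ge cT_j^{2.6}.$$

Once $T_j$ is small, Lemma 3.1(b) excludes a failure in this range. These ranges cover all large $k$. Q.E.D.

**Theorem 4.3:** Assume A1–A3 and (4.1), and let $1+\theta\le\min\{4/3,\sigma_d\}$. A nonterminating run of Algorithm M skips only finitely many updates and has exact q-order $1+\theta$. For $d\ge4$ one may take $1+\theta=\sigma_d$.

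**Proof:** The hypothesis gives $\theta\kappa\le p$. Suppose there are infinitely many failures. Then $\gamma_k\to\infty$.

Let $k=k_{j+d}$, $e=e_{k_j}$ and $E=B_k-A_*$. The matrix $B_k$ is built from the pairs at $k_j,\dots,k_{j+d-1}$. Lemma 2.3(b) and (4.2) give

$$|P_*EP_*|\le Ce^p,\qquad |P_*E|\le C(e^p+e^{1/2}).$$

Because $k$ is a success, $|\xi_k-P_*\xi_k|\le Ce^{1/2}e_k$. Hence $|P_*E\xi_k|\le Ce^pe_k$. Since $|B_k|\le K_1$, Lemma 1.1 yields $\mu_k\le Ce^p$. On the other hand, (4.5) gives

$$\tau_k\ge c\,\gamma_{k_j}^{\kappa}e^{\theta\kappa}\ge c\,\gamma_{k_j}e^p .$$

Thus $\mu_{k+1}+2\mu_k/\tau_k\to0$ as $k\to\infty$ through the successes. As $\alpha_k\ge\tau_0>0$, Lemma 3.1(b) shows that every sufficiently late success is followed by another success. This contradicts the supposition.

Finally, $(4/3)^4/3>1\ge p$, so $\sigma_d<4/3$ for $d\ge4$. Q.E.D.

These choices of $\theta$ use a lower bound on $p$. None is needed to obtain some order above one.

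**Corollary 4.4:** Modify either algorithm by halving $\theta$ at each failure. Theorem 4.1 remains true. If A3 holds for some $p$, then every nonterminating run satisfying (4.1) has an exact q-order greater than one, which may depend on the run.

**Proof:** The quotient $\tau_k/|h_k|^{1/3}$ is still nondecreasing and at least one. So the proofs of Lemma 3.1 and Theorem 4.1 remain valid, with the current value of $\theta$ in Lemma 3.1(c) and with the statements about $\gamma_i$ omitted.

Assume A3 and suppose there are infinitely many failures. Fix $\theta'>0$ satisfying the hypothesis of Theorem 4.2 or 4.3, as appropriate. Eventually $\theta\le\theta'$. From then on, $\tau_k/|h_k|^{\theta'}$ is nondecreasing and at least doubles at each failure, so it tends to infinity. Also, each success gives $\tau_k\ge\frac12\tau_{k-1}^{1+\theta'}$.

These are the only properties of the exponent used in the two preceding proofs. Those proofs, with $\theta'$ in place of $\theta$, give a contradiction. Hence $\theta$ is eventually a constant $\theta_\infty>0$, and the exact q-order is $1+\theta_\infty$. Q.E.D.

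## 5. A LIMIT ON THE ATTAINABLE ORDER

By a *one-evaluation method* we mean any deterministic rule that computes $x_{k+1}$ from $x_0,\dots,x_k$ and the values of $f,\nabla f,g,\nabla g$ at these points. Memory and arithmetic are unrestricted. A method that stops is regarded as repeating its last point. Algorithms S and M with $B_0=I$ and a fixed rule in Step 3 are examples.

The next proof is a resisting-oracle argument in the manner of Nemirovsky and Yudin [11]. For related optimality results on nonlinear equations, see Jankowska [9].

**Theorem 5.1:** Let $d\ge2$, $p\in(0,1]$ and $\eta\in(0,1)$. Let $g(x)$ consist of the last $m$ coordinates of $x$, and let $x_0$ be feasible. For every one-evaluation method there is an $f\in C^2(R^n)$ with the following properties:

* $|\nabla^2f-I|\le\eta$ everywhere, and $\nabla^2f$ is Hölder continuous of order $p$ with constant $\eta$;
* the solution of (1.1) satisfies $|x_0-x_*|\le\eta$;
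* for some $M<\infty$ and all $k$, $\ |x_k-x_*|\ge\exp(-M\sigma_{d-1}^{\,k})$.

**Proof:** Take $f=F+\frac12|g|^2$, where $F$ depends on the first $d$ coordinates. It suffices to construct $F$ on $R^d$, and we identify each iterate with its first $d$ coordinates. In this proof $C$ depends only on $d$.

For a small $b>0$, put $\rho_k=b$ for $k\le0$, and

$$\zeta_k=b\,2^{-k}\rho_{k-d+1}^{\,p},\qquad \rho_{k+1}=\zeta_k\rho_k/4\qquad(k\ge0).$$

Let $L_k$ be the affine hull of the points $x_i$ with $\max\{0,k-d+2\}\le i\le k$. We construct smooth functions $F_k$ with $|\nabla^2F_k-I|\le Cb$. Their minimizers $z_k$ will satisfy

$$\operatorname{dist}(z_k,L_k)\ge\rho_k,\qquad |z_{k+1}-z_k|\le8\rho_{k+1}. \tag{5.1}$$

Moreover, $F_{k+1}$ will have the same values and gradients as $F_k$ at $x_0,\dots,x_k$.

Start with $F_0(x)=\frac12|x-z_0|^2$, where $|z_0-x_0|=b$. Suppose $F_k$ has been constructed. Since $x_i\in L_i$, (5.1) gives, for small $b$,

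$$|z_k-x_i|\ge\rho_i-8\sum_{l>i}\rho_l\ge\rho_i/2\qquad(0\le i\le k). \tag{5.2}$$

Let $x_{k+1}$ be the point that the method computes from the data of $F_k$. Any $d$ points lie in a hyperplane. So there is an affine function $\ell$ with $|\nabla\ell|=1$ that vanishes on $L_k$ and at $x_{k+1}$, and hence on $L_{k+1}$. If $|\ell(z_k)|\ge\rho_{k+1}$, take $F_{k+1}=F_k$.

Otherwise, (5.1) provides an affine function $\psi$ that vanishes on $L_k$ and satisfies $\psi(z_k)=\rho_k$ and $|\nabla\psi|\le1$. Let $\chi$ be a fixed smooth function, supported in the unit ball and equal to one near the origin. With $R=\rho_{k-d+1}/4$, define

$$F_{k+1}=F_k+\phi_k,\qquad \phi_k(x)=\zeta_k\,\chi\big((x-z_k)/R\big)\,\ell(x)\psi(x).$$

Both $\phi_k$ and $\nabla\phi_k$ vanish on $L_k$. By (5.2), the points $x_i$ with $i\le k-d+1$ lie outside the support of $\phi_k$. The earlier data are therefore unchanged.

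On that support, $|\ell|,|\psi|\le5R$. The second and third derivatives of $\phi_k$ are thus bounded by $C\zeta_k$ and $C\zeta_k/R$. It follows that the supremum and the Hölder constant of $\nabla^2\phi_k$ are both at most $C\zeta_kR^{-p}\le Cb2^{-k}$. Summing over $k$ preserves the required bound on the Hessian.

Next,

$$\nabla F_{k+1}(z_k)=\zeta_k\big(\rho_k\nabla\ell+\ell(z_k)\nabla\psi\big)=4\rho_{k+1}\big(\nabla\ell+O(b)\big).$$

Since $\nabla^2F_{k+1}=I+O(b)$, we obtain $z_{k+1}-z_k=-4\rho_{k+1}(\nabla\ell+O(b))$. For small $b$ this gives $|z_{k+1}-z_k|\le8\rho_{k+1}$ and $|\ell(z_{k+1})|\ge\rho_{k+1}$, which completes the induction.

The functions $F_k$ converge, together with two derivatives, to a function $F$ with minimizer $x_*=\lim z_k$. For small $b$, the first two assertions of the theorem hold. Applied to $F$, the method produces the same iterates, and (5.2) gives $|x_k-x_*|\ge\rho_k/2$.

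Finally, the numbers $t_k=\log(1/\rho_k)$ satisfy

$$t_{k+1}=t_k+p\,t_{k-d+1}+\log(2^{k+2}/b).$$

Put $\sigma=\sigma_{d-1}$, so that $\sigma=1+p\sigma^{1-d}$, and let $M_k=\max_{1-d\le i\le k}t_i\sigma^{-i}$. Then

$$M_{k+1}\le M_k+\sigma^{-k-1}\log(2^{k+2}/b).$$

The $M_k$ are therefore bounded, which proves the last assertion. Q.E.D.

Since $\sigma_{d-1}>\sigma_d$, the defining equations give $\sigma_{d-1}^{\,d-1}<\sigma_d^{\,d}$. Hence

$$\log\sigma_{d-1}<\frac{d}{d-1}\log\sigma_d .$$

A sequence of exact q-order $\sigma$ reaches an error $\varepsilon$ after $(1+o(1))\log\log(1/\varepsilon)/\log\sigma$ iterations. So for $d\ge4$, Algorithm M with $1+\theta=\sigma_d$ is asymptotically within a factor $d/(d-1)$ of the worst-case lower bound on the number of evaluations.

## 6. CONCLUSIONS

A tangential perturbation of the SQP step supplies secant pairs along which the Hessian is positive, without the extra evaluations used in [7]. It also makes these pairs span the tangent space approximately. As a result, continuity of the second derivatives suffices for local 1-step q-superlinear convergence. Under the Hölder assumption of [7], the q-order can be made greater than one, and for $d\ge4$ it can be made nearly optimal.

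These results concern the perturbed algorithms and make no claim about unmodified SQP. They are local, the neighborhood may be small when $\theta$ is small, and we have not tested the algorithms numerically. We leave open the exact optimal order between $\sigma_d$ and $\sigma_{d-1}$, and the removal of the bound $4/3$ when $d\le3$.
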